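# Reconstruction From Noisy Linear Queries: Sharp Rates With and Without Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many linear queries are needed to locate a point in $\mathbb R^d$ when each answer carries bounded adversarial noise and up to $L$ answers are arbitrary. Filmus, Moran and Nesterova recently determined the limiting error of this game, and left open the nonadaptive version and the version with arbitrary answers. We determine the nonadaptive query complexity up to a factor polynomial in $d$, for every dimension, every accuracy and every $L$. We then find the leading exponent of the adaptive query complexity in high dimension, both for large errors and for errors approaching the limit. In both regimes adaptivity halves the exponent, until a cutoff at $d^{(1/4+o(1))d}$ queries, past which the adaptive excess error collapses. For subexponential query budgets, adaptivity reduces the error by a factor tending to $\sqrt2$, which is the largest possible. The main tools are versions of Jung's theorem for distributions whose one-dimensional projections are only mostly contained in short intervals.

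## 1 Introduction

Recovering a vector from inexact linear measurements is a basic task in learning from queries, in reconstruction attacks on private data [2], and in optimal recovery [3]. Filmus, Moran and Nesterova [1] study it as the *linear reconstruction game*. A learner submits unit vectors $v_1,\dots,v_T$. An adversary answers each with a number within distance $1$ of $\langle v_t,x\rangle$, and the learner then estimates $x\in\mathbb R^d$ in Euclidean norm. They prove that the minimax error tends to Jung's constant
$$J_d=\sqrt{2d/(d+1)},$$
and that for fixed $d$ the convergence is doubly exponential in $T$. Their strategy is adaptive. They ask for the minimax error when the queries are fixed in advance, and when some answers may break the noise bound.

This paper answers the first question, allows $L$ arbitrary answers throughout, and measures how much adaptivity helps. The two games have different obstructions. Against fixed queries, the adversary can hide a large simplex by rotating it until no edge is aligned with a query. An adaptive learner can find such edges and query them. Against that learner, the adversary needs a distribution that looks narrow in *every* direction.

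Let $Q$ be the number of queries needed for error $r$. The table gives $\log\frac{Q}{d+L}$ up to a factor $1+o(1)$ as $d\to\infty$.

| Target error | Nonadaptive | Adaptive |
|---|---|---|
| $1\ll r^2\ll d/\log\log d$ | $d/r^2$ | $d/(2r^2)$ |
| $r^2=J_d^2+\varepsilon$, with $1/d\le\varepsilon\ll1$ | $\frac d2\log\frac1\varepsilon$ | $\frac d4\log\frac1\varepsilon$ |
| $r^2=J_d^2+\varepsilon$, with $e^{-d^{o(1)}}\le\varepsilon\le 1/d$ | $\frac d2\log\frac1\varepsilon$ | $\frac d4\log d$ |

**Contributions.** (1) We solve the nonadaptive game, with or without arbitrary answers. (2) We characterize the adaptive game by a static extremal problem about distributions. (3) We solve that problem to leading order at both ends of the error range, which yields the last column of the table.

## 2 Related Work

**The reconstruction game.** The closest work is [1]. Besides the results above, it proves a robust form of Jung's theorem, studies an improper variant, and places the transition to small excess error at exponentially many queries in high dimension. Our results supply the exponents. Bounding the diameter of the feasible set and then applying Jung's theorem [4], as our nonadaptive strategy does, is not new.

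**Adaptivity in optimal recovery.** For linear problems on symmetric convex classes, adaptivity improves the worst-case error by at most a factor of two [3, 5]. Kon and Novak [6] showed that a strict improvement can occur. In our game the order of magnitude $\sqrt{d/\log(T/d)}$ follows from classical estimates for polytopes [7, 8], which do not distinguish adaptive from nonadaptive learners.

**Lower-bound techniques.** One of our lower bounds adapts Gluskin's use [7] of Šidák's inequality [11]. Another applies a random orthogonal matrix and a union bound to make given vectors incoherent with given directions. This is a standard device, used for instance in quantization [12].

**Halving and covering.** Our adaptive learner runs weighted majority [13], which also underlies search with lies [14], on tuples of points. Characterizing query complexity by a hard distribution is familiar from statistical query learning [15]. Our covering argument combines Macbeath regions [16], Vinberg's duality for cones [17], and a volume inequality of Milman and Pajor [18].

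## 3 The Reconstruction Game: Nonadaptive Queries

Fix $d\ge2$ and $L\ge0$. In round $t$ the learner submits a unit vector $v_t$ and receives $a_t\in\mathbb R$. A point $x$ *violates* round $t$ if $|\langle v_t,x\rangle-a_t|>1$. It is *consistent* if it violates at most $L$ rounds. Other noise levels follow by scaling.

A deterministic strategy has error at most $r$ if, for every answer sequence, its output is within $r$ of every consistent point. Let $Q_{\rm ad}(d,r,L)$ and $Q_{\rm non}(d,r,L)$ be the fewest queries that achieve error $r$ with and without adaptivity. Let $E_{\rm ad}(d,T,L)$ and $E_{\rm non}(d,T,L)$ be the optimal errors with $T$ queries.

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. For independent $X,X'\sim\mu$ we write
$$\operatorname{Var}\mu=\mathbf E\|X-\mathbf EX\|^2=\tfrac12\mathbf E\|X-X'\|^2.$$
The radius of the smallest ball containing $S$ is $\operatorname{rad}S$. We use two standard facts.

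- **(F1)** A set of diameter at most $2$ in $\mathbb R^d$ has radius at most $J_d$, with equality for the regular simplex of edge $2$ [4].
- **(F2)** If $\mu$ is supported on $S$, then $\operatorname{Var}\mu\le(\operatorname{rad}S)^2$. For finite $S$ some $\mu$ attains equality, by the minimax theorem.

### 3.1 A Bound for Every Dimension and Accuracy

For $z$ uniform on the unit sphere of $\mathbb R^d$, let $P_d(\kappa)=\mathbf P(|z_1|>\kappa)$.

**Lemma 1.** *For $0<\kappa<1$,*
$$\frac{(1-\kappa^2)^{(d-1)/2}}{11\sqrt{1+d\kappa^2}}\le P_d(\kappa)\le(1-\kappa^2)^{(d-1)/2}.$$

**Theorem 2.** *Let $r>J_d$ and $p=P_d(J_d/r)$. Then*
$$\frac{L+1}{d^2p}\le Q_{\rm non}(d,r,L)\le\frac Cp\min\Big\{(L+1)\,d\log d,\ \ d\log\frac2p+L\Big\}.$$
*In particular, if $N=T/(L+1)\ge C^d$, then*
$$cN^{-2/(d-1)}\le E_{\rm non}(d,T,L)-J_d\le CN^{-2/(d-1)}.$$

**Remarks.** In fixed dimension the nonadaptive excess error decays polynomially, whereas the adaptive one decays doubly exponentially [1]. If a small fixed fraction $\alpha$ of the answers may be arbitrary, the nonadaptive excess error levels off at $\Theta(\alpha^{2/(d-1)})$.

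### 3.2 The Exact Exponent

The polynomial gap in Theorem 2 matters when the budget is itself polynomial in $d$. The next theorem covers that range too.

**Theorem 3.** *Let $d\to\infty$, and let $r>J_d$ and $L$ depend on $d$. If $\Lambda=\frac d2\log\frac{r^2}{r^2-J_d^2}\to\infty$, then*
$$\log\frac{Q_{\rm non}(d,r,L)}{d+L}=(1+o(1))\Lambda .$$

## 4 The Reconstruction Game: Adaptive Queries

### 4.1 Tuple Halving: A Near-Optimal Adaptive Method

**Definition 1.** For $0<\theta<1$, a probability measure $\mu$ on $\mathbb R^d$ is *$\theta$-thin* if for every unit vector $v$ there is $a\in\mathbb R$ with $\mu\{x:|\langle v,x\rangle-a|>1\}\le\theta$. Let $V_d(\theta)$ be the supremum of $\operatorname{Var}\mu$ over $\theta$-thin measures whose support is finite and has diameter at most $3\sqrt d$.

A thin measure gives the adversary answers that eliminate little mass per round. Conversely, a measure that is not thin gives the learner a query that eliminates some mass whatever the answer. Eliminating most candidate *points* would not control the worst-case error. The learner therefore keeps weights on *tuples* that witness a large radius.

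**Algorithm 1 (Tuple halving).** *Input:* $\theta\in(0,1)$ and an integer $k\ge2$. Put $w=1+1/k$.

1. Use Theorem 2 to find a ball of diameter $3\sqrt d$ containing $x$. Let $F$ be a minimum-size $(1/k)$-net of this ball.
2. Give weight $1$ to each tuple in $F^k$ whose empirical distribution has variance above $w^2V_d(\theta)$. If there is none, skip step 3.
3. Repeat $\lfloor 2k(\log|F|+L)/\theta\rfloor+1$ times:
   - Let $\mu$ be the law of a uniform entry of a tuple drawn according to the weights.
   - Query a $v$ such that $\mu\{y:|\langle v,y\rangle-a|>w\}>\theta$ for all $a$.
   - On answer $a$, mark each $y\in F$ with $|\langle v,y\rangle-a|>w$. Halve the weight of each tuple containing such a $y$.
4. Output the center of the smallest ball containing all points of $F$ marked at most $L$ times.

**Theorem 4.** *(a) If $\mu$ is $\theta$-thin and its support has diameter at most $\Delta$, then*
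$$E_{\rm ad}(d,T,L)^2\ge\operatorname{Var}\mu-\frac{\Delta^2\theta T}{L+1}.$$
*(b) Algorithm 1 is well defined, makes at most $Ck(d\log(dk)+L)/\theta$ queries, and has error at most $(1+5/k)\sqrt{V_d(\theta)}$.*

**Remarks.** It remains to estimate $V_d(\theta)$. With $\theta=0$ this would be Jung's theorem, since a set that is narrow in every direction has small diameter.

### 4.2 Large Errors: Gaussian Concentration

For a centered thin measure, half of all directions see almost no mass beyond distance $1$. Gaussian isoperimetry extends this, with a small loss, to nearly all directions. Write $\bar\Phi$ for the standard Gaussian upper tail.

**Lemma 5.** *Let $\mu$ be $\theta$-thin with finite support of diameter at most $\Delta$. Put $H=\sqrt d+(4+\theta\Delta)\sqrt{2\log(1/\theta)}$. For every $s>0$,*
$$\operatorname{Var}\mu\le s^2+\frac{4\theta\Delta^2}{\bar\Phi(H/s)}.$$

**Theorem 6.** *Let $d,r\to\infty$ with $r^2=o(d/\log\log d)$. For any $L=L(d)$,*
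$$\log\frac{Q_{\rm ad}(d,r,L)}{d+L}=(1+o(1))\frac{d}{2r^2}.$$

### 4.3 Small Errors: Stability in Jung's Theorem

**Theorem 7.** *Let $d\to\infty$ and $r^2=J_d^2+\varepsilon$, where $\varepsilon\to0$ and $\log(1/\varepsilon)\le d^{o(1)}$. For any $L=L(d)$,*
$$\log\frac{Q_{\rm ad}(d,r,L)}{d+L}=(1+o(1))\,\frac d4\,\log\min\Big\{\frac1\varepsilon,\ d\Big\}.$$

The lower bound comes from a simplex in which one vertex is replaced by a high-dimensional sphere. Enlarging the squared radius of the sphere by $u$ takes roughly $u^{-d/2}$ queries to rule out, and it increases the variance by $u^2/4$.

**Lemma 8.** *Let $0<\varepsilon\le1/12$ and $d\ge2/\varepsilon+4$. There is a measure with variance at least $2+2\varepsilon$ and support of diameter at most $\sqrt8$ that is $\theta$-thin for $\theta=(12\varepsilon)^{(d-2/\varepsilon-3)/4}$.*

For the upper bound, we show that near-extremizers of Jung's theorem can be quantized accurately with $O(1)$ bits per coordinate. For finitely supported $Y$, let $\mathcal D_n(Y)$ be the minimum of $\mathbf E\|Y-q(Y)\|^2$ over maps $q$ taking at most $n$ values.

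**Lemma 9.** *There is an integer $n_0=n_0(d)\le C^d$ with the following property. Let $Y$ have finite support of diameter at most $2$, and let $\operatorname{Var}Y\ge J_d^2-\xi$ with $\xi>0$.*

*(a) We have $\mathcal D_{n_0}(Y)\le C\sqrt{\xi+1/d}$.*

*(b) If $4\le K\le\sqrt d$ and $e^{-K}\le\xi\le1/(Kd)$, then $\mathcal D_{n_0}(Y)\le CK\sqrt d\,\xi$.*

Now suppose a thin measure had variance noticeably above $J_d^2$. Its optimal quantizer would be a near-extremizer. Lemma 9 would compress that quantizer, and the saved bits could be spent on a strictly better one. This contradiction gives the next lemma. For $d\ge30$, define
$$m(\varepsilon)=\begin{cases}1/\varepsilon,&1/d\le\varepsilon\le1,\\ d\log^2(2/\varepsilon),&2e^{-\sqrt d}\le\varepsilon<1/d.\end{cases}$$

**Lemma 10.** *For $d\ge30$ and $2e^{-\sqrt d}\le\varepsilon\le1$, we have $V_d(\theta)\le J_d^2+\varepsilon$ at $\theta=C^{-d}m(\varepsilon)^{-d/4}\varepsilon^3$. Consequently,*
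$$Q_{\rm ad}\Big(d,\sqrt{J_d^2+2\varepsilon},L\Big)\le(L+1)\,C^d\,m(\varepsilon)^{d/4}\,\varepsilon^{-5}.\tag{1}$$

## 5 Consequences and Further Analyses

In this section $L=0$.

### 5.1 The Largest Gain From Adaptivity

**Corollary 11.** *For all $d$ and $T$, $E_{\rm non}\le J_dE_{\rm ad}$. If $\log T=o(d)$ and $\log(T/d)/\log\log d\to\infty$, then*
$$E_{\rm non}=(1+o(1))\sqrt{\frac{d}{\log(T/d)}},\qquad E_{\rm ad}=(1+o(1))\sqrt{\frac{d}{2\log(T/d)}}.$$

**Remarks.** The supremum of $E_{\rm non}/E_{\rm ad}$ is therefore exactly $\sqrt2$. For example, $d^2$ adaptive queries achieve asymptotically the same error as $d^3$ nonadaptive ones.

### 5.2 A Cutoff for Fast Convergence

**Corollary 12.** *Fix $0<\alpha<1/4$ and let $d$ be large. If $T\le d^{(1/4-\alpha)d}$, then $E_{\rm ad}-J_d\ge d^{-1+\alpha}$. If $T\ge d^{(1/4+\alpha)d}$, then $E_{\rm ad}-J_d\le\exp(-d^\alpha)$.*

**Remarks.** The doubly exponential convergence of [1] thus cannot set in before $d^{(1/4-o(1))d}$ queries. Theorem 7 also shows that no budget $C^d$ with fixed $C$ makes the excess error vanish as $d\to\infty$.

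## 6 Conclusion

We determined the query complexity of nonadaptive linear reconstruction. We also showed that adaptivity halves its exponent for large errors, and for small excess errors down to order $1/d$, where a cutoff occurs.

Three questions remain. For fixed $r>\sqrt2$, our bounds give $\log Q_{\rm ad}(d,r,0)=\Theta(d)$ but not the constant. We have not determined the adaptive rate with arbitrary answers in fixed dimension. Finally, Algorithm 1 takes exponential time, and we do not know whether its guarantee can be achieved efficiently.

## A Proofs

### Subsection 3.1 (A Bound for Every Dimension and Accuracy)

**Proof of Lemma 1.** Put $a=(d-1)/2$ and $y=1-\kappa^2$. Since $1-z_1^2$ has the $\mathrm{Beta}(a,1/2)$ law,
$$P_d(\kappa)=\frac{y^a}{\mathrm B(a,1/2)}\int_0^1s^{a-1}(1-ys)^{-1/2}\,ds.$$
The inequality $1-ys\ge1-s$ gives the upper bound.

For the lower bound, restrict to $s\ge1-1/d$. There $s^{a-1}\ge1/2$ and $1-ys\le\kappa^2+1/d$. Log-convexity of $\Gamma$ gives $\mathrm B(a,1/2)\le\sqrt{\pi d/2}/a\le5.1/\sqrt d$, and the bound follows. ∎

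**Proof of Theorem 2.** *Lower bound.* We prove more generally that for $2\le k\le d+1$,
$$Q_{\rm non}(d,r,L)\ge\frac{L+1}{\binom k2P_d(J_{k-1}/r)}.\tag{2}$$
Fix $T$ queries and $\kappa<J_{k-1}/r$. Take a regular simplex with $k$ vertices and edge length $2/\kappa$, and apply a Haar-random orthogonal matrix. Call a query *bad* if the projection of some edge onto it has length above $2$.

The expected number of bad queries is at most $T\binom k2P_d(\kappa)$. If this is below $L+1$, some rotation has at most $L$ bad queries. Answer every query with the midpoint of the projection of that simplex. All vertices are then consistent, so the error is at least $J_{k-1}/\kappa>r$. Letting $\kappa\uparrow J_{k-1}/r$ proves (2). The theorem uses $k=d+1$.

*Upper bound.* Put $\kappa=J_d/r$. Suppose that for every unit $u$, at least $2L+1$ queries satisfy $|\langle v_t,u\rangle|\ge\kappa$. Two consistent points satisfy $|\langle v_t,x-x'\rangle|\le2$ in all but $2L$ rounds. Hence $\|x-x'\|\le2/\kappa$, and (F1) gives error at most $r$. We build such queries in two ways.

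First, the sphere can be covered by caps of any given angular radius below $\pi/2$ with density at most $Cd\log d$ [9]. (For $d\le3$ a maximal packing suffices.) Query the centers of such a covering with angular radius $\arccos\kappa$, each $2L+1$ times.

Second, the sets $\{v:|\langle v,u\rangle|\ge\kappa\}$ have measure $p$ and form a class of VC dimension $O(d)$. By the relative-error sampling theorem [10], some sample of size $T$ has at least $pT/2$ points in each of them whenever $T\ge Cd\log(2/p)/p$. It suffices to require also $T\ge(4L+2)/p$.

*The rate.* Any fixed power of $d$, raised to the exponent $2/(d-1)$, is bounded. So by Lemma 1, $(Q_{\rm non}/(L+1))^{-2/(d-1)}$ is within absolute constant factors of $1-J_d^2/r^2$. This quantity is comparable to $r-J_d$ whenever it is at most $1/2$. Inverting gives the claim. ∎

### Subsection 3.2 (The Exact Exponent)

We use two Gaussian estimates. Šidák's inequality [11] states that centered jointly Gaussian variables satisfy $\mathbf P(\forall i:|\zeta_i|\le h)\ge\prod_i\mathbf P(|\zeta_i|\le h)$. For $M$ variables of unit variance and $h\ge2$, it yields the first bound below. The second is the standard chi-squared lower tail, for $0<\gamma<1$.
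$$\mathbf P\big(\max_i|\zeta_i|\le h\big)\ge\exp\big(-2Me^{-h^2/2}\big),\qquad\mathbf P\big(\chi_n^2\le(1-\gamma)n\big)\le e^{-\gamma^2n/4}.\tag{3}$$

**Proof of Theorem 3.** By passing to subsequences, we may assume that $r$ is bounded or tends to infinity.

If $r$ is bounded, then $\Lambda\ge cd$. Lemma 1 and Theorem 2 give $\log(Q_{\rm non}/(d+L))=(1-1/d)\Lambda+O(\log d)$, as required.

Now let $r\to\infty$ and put $\lambda=d/r^2$, so that $\Lambda=(1+o(1))\lambda$. Lemma 1 gives $\log(1/p)\le\Lambda+O(\log\lambda)$. The upper bound follows from the second estimate in Theorem 2.

For the lower bound, take $k=\lceil\lambda\rceil+1$. By (2) and Lemma 1, $Q_{\rm non}\ge(L+1)e^{(1-o(1))\lambda}$. It remains to prove $Q_{\rm non}\ge de^{(1-o(1))\lambda}$, and for this we may take $L=0$.

Put $h^2=2(1-1/k)^2\lambda$, and fix $T<de^{h^2/2}/(8k^3)$ queries. Let $Z_1,\dots,Z_k$ be independent standard Gaussian vectors with average $\bar Z$. By (3), the event
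$$|\langle v_t,Z_i-Z_j\rangle|\le\sqrt2\,h\quad\text{for all }t,i,j$$
has probability at least $\exp(-Tk^2e^{-h^2/2})>e^{-d/(8k)}$.

The variable $\sum_i\|Z_i-\bar Z\|^2$ is $\chi^2_{(k-1)d}$. By (3), it is at most $(1-1/k)(k-1)d$ with probability at most $e^{-d/(8k)}$. Hence some outcome in the displayed event has empirical variance above $(1-1/k)^2d$.

For that outcome, the points $\sqrt2Z_i/h$ project into an interval of length $2$ along every query, and their variance exceeds $r^2$. Midpoint answers make them all consistent. By (F2), the error exceeds $r$. ∎

### Subsection 4.1 (Tuple Halving: A Near-Optimal Adaptive Method)

**Proof of Theorem 4.** (a) Answer each query $v$ with a number $a$ supplied by thinness. This determines the whole transcript. A point drawn from $\mu$ violates at most $\theta T$ rounds in expectation. So the consistent set $S$ satisfies $\mu(S^c)\le\gamma:=\theta T/(L+1)$.

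The claim is trivial if $\gamma\ge1$. Otherwise, split $\mathbf E\|X-X'\|^2$ according to whether both points lie in $S$. This gives $\operatorname{Var}\mu\le\operatorname{Var}\mu(\cdot\mid S)+\gamma\Delta^2$. Now apply (F2).

(b) Lemma 1 gives $P_d(1/\sqrt d)\ge c$. By Theorem 2 with $r=J_d\sqrt d$, step 1 takes $O(d+L)$ queries. Also $|F|\le(1+3k\sqrt d)^d$, which gives the query count.

The measure $\mu$ in step 3 is a mixture of distributions with variance above $w^2V_d(\theta)$, so its own variance exceeds $w^2V_d(\theta)$. After scaling by $1/w$ it therefore cannot be $\theta$-thin. Thus the required query exists.

Whatever the answer, more than a $\theta$ fraction of the weight is halved. At the end, the total weight is below $e^{-kL}$. Let $S$ be the set of points marked at most $L$ times. A weighted tuple in $S^k$ would retain weight at least $2^{-kL}$, so there is none.

Sampling $k$ independent points from a distribution on $S$ gives expected empirical variance equal to $1-1/k$ times its variance. By (F2),
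$$(\operatorname{rad}S)^2\le\frac{(1+1/k)^2}{1-1/k}V_d(\theta)\le(1+7/k)V_d(\theta).$$
The net point nearest to any consistent $x$ belongs to $S$. So the error is at most $\operatorname{rad}S+1/k$. Finally $V_d(\theta)\ge1$, as the uniform measure on $\{\pm e_1\}$ shows, and the stated bound follows. ∎

### Subsection 4.2 (Large Errors: Gaussian Concentration)

**Proof of Lemma 5.** Translate so that $X\sim\mu$ has mean zero. Then $\|X\|\le\Delta$.

For a unit vector $v$, let $[a-1,a+1]$ be the interval supplied by thinness. It contains the projection of a support point, so all support points project to within $\Delta$ of it. Their mean, which is $0$, is within $\theta\Delta$ of it. Hence
$$\mu\{x:\langle z,x\rangle>(2+\theta\Delta)\|z\|\}\le\theta\quad\text{for every }z\in\mathbb R^d.\tag{4}$$

Consider the closed cone
$$A=\big\{z:\ \mu\{x:\langle z,x\rangle>\|z\|\}\le\theta\big\}.$$
It contains $v$ if $a\le0$, and it contains $-v$ if $a\ge0$. So its Gaussian measure is at least $1/2$.

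Let $Z$ be a standard Gaussian vector independent of $X$, and let $\tau=\sqrt{2\log(1/\theta)}$. By Gaussian isoperimetry and concentration, with probability at least $1-2\theta$ we have both $\operatorname{dist}(Z,A)\le\tau$ and $\|Z\|\le\sqrt d+\tau$. In that case $Z=z+z'$ with $z\in A$, $\|z\|\le\sqrt d+2\tau$ and $\|z'\|\le\tau$. The definition of $A$ and (4) then give $\mu\{x:\langle Z,x\rangle>H\}\le2\theta$.

Therefore
$$4\theta\ge\mathbf P(\langle Z,X\rangle>H)\ge\mathbf P(\|X\|\ge s)\,\bar\Phi(H/s).$$
Since $\operatorname{Var}\mu\le s^2+\Delta^2\mathbf P(\|X\|\ge s)$, the lemma follows. ∎

**Proof of Theorem 6.** Put $\lambda=d/r^2$.

*Upper bound.* Fix $0<\alpha<1/2$. Apply Lemma 5 with
$$s=(1-\alpha)r,\qquad\theta=\exp\Big(-\frac{(1+\alpha)d}{2s^2}\Big),\qquad\Delta=3\sqrt d.$$
Then $H/\sqrt d=1+O(1/r+\theta\sqrt\lambda)=1+o(1)$, so $\bar\Phi(H/s)=\exp(-(1+o(1))d/(2s^2))$. It follows that
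$$V_d(\theta)\le s^2+36r^2\lambda e^{-(\alpha-o(1))\lambda/2}=s^2+o(r^2).$$
With $k=\lceil10/\alpha\rceil$, Theorem 4(b) gives error at most $r$ for large $d$. Thus
$$\log\frac{Q_{\rm ad}}{d+L}\le\frac{1+\alpha}{(1-\alpha)^2}\cdot\frac\lambda2+\log\log d+O_\alpha(1).$$
Since $\log\log d=o(\lambda)$, letting $\alpha\to0$ finishes this direction.

*Lower bound.* Answer $0$ in every round. This fixes the queries and makes the consistent set symmetric. It suffices to find a consistent point of norm above $r$.

A uniform point of norm $r'>r$ violates $TP_d(1/r')$ rounds in expectation. Letting $r'\downarrow r$ gives
$$Q_{\rm ad}\ge\frac{L+1}{P_d(1/r)}\ge(L+1)e^{(1-o(1))\lambda/2}.$$
Next take $\gamma=1/\lambda$ and $h^2=(1-\gamma)\lambda$. If $T<\gamma^2de^{h^2/2}/8$, then (3) gives a vector $z$ with $\|z\|^2>(1-\gamma)d$ and $|\langle v_t,z\rangle|\le h$ for all $t$. The point $z/h$ is consistent and has norm above $r$. Hence also $Q_{\rm ad}\ge de^{(1-o(1))\lambda/2}$. ∎

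### Subsection 4.3 (Small Errors: Stability in Jung's Theorem)

**Proof of Lemma 8.** Put $\ell=\lceil2/\varepsilon\rceil$, $j=d-\ell-1\ge2$ and $u=\sqrt{12\varepsilon}\le1$. Write $\mathbb R^d=\mathbb R^{\ell+1}\times\mathbb R^j$, with standard basis $e_0,\dots,e_\ell$ in the first factor. Define
$$X=\begin{cases}(\sqrt2\,e_i,\ 0)&\text{with probability }1-u/2,\\ (e_0,\ \sqrt{1+u}\,z)&\text{with probability }u/2,\end{cases}$$
where $i$ is uniform on $\{1,\dots,\ell\}$ and $z$ is uniform on the unit sphere of $\mathbb R^j$.

The support has squared diameter at most $4(1+u)\le8$. Also $\mathbf E\|X\|^2=2+u^2/2$ and $\|\mathbf EX\|^2\le u^2/4+2/\ell$. Hence $\operatorname{Var}X\ge2+2\varepsilon$.

The set
$$\{(\sqrt2e_i,0):1\le i\le\ell\}\cup\{(e_0,y):\|y\|\le1\}$$
has diameter $2$. Its projection onto any unit vector $v=(v',v'')$ therefore lies in an interval of length $2$. The projection of $X$ lies in the same interval unless $\sqrt{1+u}\,|\langle v'',z\rangle|>\|v''\|$. By Lemma 1, this has probability at most
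$$\Big(\frac u{1+u}\Big)^{(j-1)/2}\le(12\varepsilon)^{(j-1)/4}\le\theta.\qquad∎$$

The proof of Lemma 9 needs a covering lemma. Call a function *spherical* if it is a linear combination of $1$, the coordinates of $x$, and $\|x\|^2$.

**Lemma 13.** *Let $Y$ have finite support $S\subset\mathbb R^d$. There is $\psi:S\to[2,\infty)$ with $\mathbf E\psi(Y)\le6$ and the following property. For each $R\ge2$, the set $\{\psi\le R\}$ can be partitioned into at most $6^{d+2}\log_2R$ cells such that*
$$|f(y)-f(\tilde y)|\le\psi(y)\,\mathbf Ef(Y)$$
*whenever $y,\tilde y$ share a cell and $f$ is spherical and nonnegative on $S$.*

**Proof.** Lift $y$ to $\hat y=(1,y,\|y\|^2)$. Work in the linear span of the lifts, which has dimension $\nu\le d+2$. They generate a closed pointed cone $\mathcal C$, and $e=\mathbf E\hat Y$ lies in its interior. Each $f$ in the statement defines a linear functional $\ell_f\ge0$ on $\mathcal C$ with $\ell_f(\hat y)=f(y)$.

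*A section centered at $e$.* There is a linear functional $\varphi$, positive on $\mathcal C\setminus\{0\}$, such that $e$ is the centroid of $\mathcal C\cap\{\varphi=1\}$ [17]. To see this, minimize
$$\log\int_{\mathcal C}\exp(-\varphi(z))\,dz+\nu\varphi(e)$$
over the interior of the dual cone. The objective diverges at the boundary and at infinity. At a minimizer, the density proportional to $\exp(-\varphi)$ on $\mathcal C$ has mean $\nu e$. A sample from this density is a $\mathrm{Gamma}(\nu,1)$ variable times an independent uniform point of the section. So the section has centroid $e$.

*A symmetric body.* The body $\Omega=\mathcal C\cap\{\varphi\le1\}$ has centroid $z_0=\frac\nu{\nu+1}e$. Put $M=(\Omega-z_0)\cap(z_0-\Omega)$. The Milman–Pajor inequality [18] for a convex body and its centroid states that $\operatorname{vol}M\ge2^{-\nu}\operatorname{vol}\Omega$. If $z\in M$, then $z_0\pm z\in\mathcal C$, so
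$$|\ell_f(z)|\le\ell_f(z_0)\le\mathbf Ef(Y).\tag{5}$$
A subset of $\Omega$ whose pairwise differences avoid $M$ has at most $6^\nu$ elements. Indeed, the corresponding translates of $M/2$ are disjoint and lie in a translate of $\frac32\Omega$.

*The cells.* Let $i(y)\ge0$ be the least integer with $\varphi(\hat y)\le2^{i(y)}$, and set $\psi(y)=2^{i(y)+1}$. Then $\psi(y)\le2+4\varphi(\hat y)$. Since $\varphi(e)=1$, we get $\mathbf E\psi(Y)\le6$.

For each $i$, the points $2^{-i}\hat y$ with $i(y)=i$ lie in $\Omega$. A maximal subset whose differences avoid $M$ partitions them into at most $6^\nu$ cells, each contained in a translate of $M$. The lifts of two points in one cell differ by an element of $\psi(y)M$, and (5) gives the required inequality. At most $\log_2R$ values of $i$ occur in $\{\psi\le R\}$. ∎

**Proof of Lemma 9.** Center $Y$, and let $Y'$ be an independent copy. Write $\Sigma$ for the covariance matrix and $v=\operatorname{tr}\Sigma$. Define
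$$G(y,y')=1-\tfrac14\|y-y'\|^2,\qquad g=\mathbf EG(Y,Y')=1-\frac v2\le\frac1{d+1}+\frac\xi2 .$$
On the support, $0\le G\le1$. Each function $G(\cdot,y')$ is spherical. In both parts we construct a partition and quantize each cell to one of its points.

(a) Apply Lemma 13 with $R=d$, and let $\{\psi>d\}$ be one more cell. That cell has probability at most $6/d$.

Put $\bar g(y)=\mathbf EG(Y,y)$. For $y,\tilde y$ in any other cell,
$$\tfrac14\|y-\tilde y\|^2=G(y,y)-G(\tilde y,y)\le\min\{1,\psi(y)\bar g(y)\}\le\sqrt{\psi(y)\bar g(y)}.$$
By Cauchy–Schwarz, the distortion is at most $4\sqrt{6g}+24/d\le C\sqrt{\xi+1/d}$. There are at most $C^d$ cells.

(b) Here $v\ge1/2$ and $g\le2/d$.

*Step 1: a remainder in Jung's inequality.* We can write
$$G(y,y')=g+b(y)+b(y')+\tfrac12\langle y,y'\rangle$$
with $\mathbf Eb(Y)=0$. The four terms are orthogonal in $L^2$, so $\mathbf EG^2\ge g^2+\frac14\|\Sigma\|_F^2$. Now use $\|\Sigma\|_F^2=v^2/d+\|\Sigma-\frac vdI\|_F^2$ and $v=2(1-g)$. This gives
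$$\mathbf E[G(1-G)]+\tfrac14\Big\|\Sigma-\frac vdI\Big\|_F^2\le\frac{(1-g)(d+1)}d\Big(g-\frac1{d+1}\Big)\le\frac\xi2.\tag{6}$$
The last inequality uses $g\ge1/(d+1)$, which follows from (F1) and (F2).

*Step 2: test points for each piece.* Partition the support into at most $C^d$ pieces of diameter at most $1/4$. For a piece $A$, let $N_A$ be the set of support points within distance $1/2$ of $A$. We have $G\ge1/2$ on $N_A\times N_A$, so $\mathbf P(N_A)\le\sqrt{2g}\le2/K$. Define
$$g_A(y')=\mathbf E[G(Y,y')\mid Y\in A],\qquad u_A=\mathbf E\big[g_A(Y')\mathbf 1\{Y'\notin N_A\}\big].$$
Since $1-G\ge1/16$ on $A\times N_A^c$, inequality (6) gives
$$\sum_A\mathbf P(A)\,u_A\le8\xi.\tag{7}$$
Let $\Gamma_A=\{y'\notin N_A:g_A(y')\le Ku_A\}$. By Markov's inequality, $\mathbf P(\Gamma_A^c)\le3/K<1$.

*Step 3: the test points see most directions.* Let $c_A=\mathbf E[Y'\mid Y'\in\Gamma_A]$ and
$$\Sigma_A=\mathbf E\big[(Y'-c_A)(Y'-c_A)^T\mathbf 1\{Y'\in\Gamma_A\}\big].$$
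For every $z$,
$$z^T\Sigma_Az=\min_{\beta\in\mathbb R}\mathbf E\big[(\langle z,Y'\rangle-\beta)^2\mathbf 1\{Y'\in\Gamma_A\}\big].\tag{8}$$
Hence $\Sigma_A\preceq\Sigma$. Moreover $v\le\mathbf E\|Y'-c_A\|^2\le\operatorname{tr}\Sigma_A+12/K$.

It follows that $\Sigma-\Sigma_A$ has $O(d/K)$ eigenvalues above $v/(3d)$. By (6), $\Sigma$ has $O(d^2\xi)=O(d/K)$ eigenvalues below $2v/(3d)$. By Weyl's inequalities, the eigenvectors of $\Sigma_A$ with eigenvalue below $v/(3d)$ span a subspace $W_A$ of dimension $O(d/K)$.

*Step 4: the partition.* Split $A$ into parts whose projections onto $W_A$ have diameter at most $\sqrt\xi$. Since $\xi\ge e^{-K}$, this needs at most $(C/\sqrt\xi)^{\dim W_A}\le C^d$ parts.

Also apply Lemma 13 to $Y$ conditioned on $A$, with $R=1/\xi$, obtaining a function $\psi_A$ and a second partition. Take the common refinement on $\{\psi_A\le R\}$, and make the rest of $A$ one extra cell. There are at most $C^d$ cells overall. The extra cells contribute at most $6\xi$ to the distortion.

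Let $y,\tilde y$ share one of the other cells, and put $z=y-\tilde y$. As a function of $y'$, the difference $G(y,y')-G(\tilde y,y')$ equals $\frac12\langle z,y'\rangle$ plus a constant. On $\Gamma_A$ its absolute value is at most $\psi_A(y)Ku_A$. By (8), $z^T\Sigma_Az\le4(\psi_A(y)Ku_A)^2$.

Splitting $z$ along $W_A$ and its orthogonal complement gives
$$\|z\|^2\le\xi+24d\,(\psi_A(y)Ku_A)^2.$$
Since also $\|z\|\le1$, we obtain $\|z\|^2\le\xi+5\sqrt d\,\psi_A(y)Ku_A$. Take expectations, using $\mathbf E[\psi_A(Y)\mid Y\in A]\le6$ and (7). The distortion is at most $CK\sqrt d\,\xi$. ∎

**Proof of Lemma 10.** *Step 1: a single form of Lemma 9.* There is $B$ with $1\le B\le C\sqrt{m(\varepsilon)}$ such that, in the setting of Lemma 9,
$$\mathcal D_{n_0}(Y)\le B\xi\quad\text{for all }\xi\ge\varepsilon/2.\tag{9}$$
If $\varepsilon\ge1/d$, use part (a) and $\sqrt{\xi+1/d}\le\xi\sqrt{6/\varepsilon}$. If $\varepsilon<1/d$, put $K=\log(2/\varepsilon)\in[4,\sqrt d]$. Part (b) applies when $\xi\le1/(Kd)$. For larger $\xi$, use part (a) and $\sqrt{\xi+1/d}\le2K\sqrt d\,\xi$.

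*Step 2: parameters.* Set
$$\Delta=3\sqrt d,\qquad\gamma=\frac{\varepsilon}{14\Delta^2},\qquad\beta=\sqrt{\varepsilon/8},\qquad\sigma=\frac1{8\sqrt B},$$
$$n=n_0\Big(1+\big\lceil(3/\sigma)^d\big\rceil\big\lceil\log_2(\Delta/\beta)\big\rceil\Big).$$
If the constant in the statement is large enough, then $\theta\le\gamma^2/n$. Suppose for contradiction that $X$ is $\theta$-thin, has finite support of diameter at most $\Delta$, and satisfies $\operatorname{Var}X>J_d^2+\varepsilon$.

*Step 3: the optimal quantizer is a near-extremizer.* Let $u=\mathcal D_n(X)$. It is attained by the conditional mean $Y_0$ of $X$ given some partition into at most $n$ cells. Thus $\operatorname{Var}Y_0=\operatorname{Var}X-u$.

Call a cell *heavy* if its probability is at least $\gamma/n$. The other cells have total probability at most $\gamma$. In any direction, at most a fraction $\theta n/\gamma\le\gamma$ of a heavy cell projects outside the interval supplied by thinness. So its mean projects to within $\gamma\Delta$ of that interval. The means of heavy cells therefore form a set of diameter at most $2(1+\gamma\Delta)$.

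Let $Y_1$ equal $Y_0$ on heavy cells, and equal the mean of one fixed heavy cell elsewhere. Then
$$\mathbf E\|X-Y_1\|^2\le u+\gamma\Delta^2,\qquad\operatorname{Var}Y_1\ge\operatorname{Var}Y_0-\gamma\Delta^2,\qquad\operatorname{Var}Y_1\le3.$$
The vector $Y=Y_1/(1+\gamma\Delta)$ has support of diameter at most $2$, and
$$\operatorname{Var}Y\ge\operatorname{Var}Y_1-6\gamma\Delta\ge\operatorname{Var}X-u-7\gamma\Delta^2>J_d^2+\frac\varepsilon2-u.$$
By (F1) and (F2), $u>\varepsilon/2$.

*Step 4: compress.* Apply (9) with $\xi=u$ and undo the scaling. We obtain a function $Y^*$ of $X$ with at most $n_0$ values and $\mathbf E\|Y_1-Y^*\|^2\le2Bu$. Its values can be taken in the convex hull of the support of $X$. Since $\mathbf E\|X-Y_1\|^2\le2u$,
$$\mathbf E\|X-Y^*\|^2\le8Bu,\qquad\|X-Y^*\|\le\Delta.$$

*Step 5: quantize the residual.* For $1\le i\le\lceil\log_2(\Delta/\beta)\rceil$, choose a $\sigma2^i\beta$-net of the ball of radius $2^i\beta$ about the origin, with at most $(3/\sigma)^d$ points. If $2^{i-1}\beta<\|X-Y^*\|\le2^i\beta$, round $X-Y^*$ to the $i$th net. If $\|X-Y^*\|\le\beta$, round it to $0$.

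Adding the rounded residual to $Y^*$ gives a quantizer of $X$ with at most $n$ values. Its distortion is at most
$$\beta^2+4\sigma^2\,\mathbf E\|X-Y^*\|^2\le\frac u4+\frac u2<u.$$
This contradicts the definition of $u$, so $V_d(\theta)\le J_d^2+\varepsilon$. Theorem 4(b) with $k=\lceil C/\varepsilon\rceil$ now gives (1). ∎

**Proof of Theorem 7.** For the upper bound, apply (1) with $\varepsilon/2$. The hypotheses give
$$\log m(\varepsilon/2)=(1+o(1))\log\min\{1/\varepsilon,d\}\to\infty.$$
The remaining factors contribute $O(d)$ to the logarithm.

For the lower bound, put $\varepsilon'=\max\{\varepsilon,(\log d)/d\}$. Then $r^2\le2+\varepsilon'$ and $2/\varepsilon'=o(d)$. Lemma 8 and Theorem 4(a) give
$$Q_{\rm ad}(d,r,L)\ge(L+1)\,\frac{\varepsilon'}8\,(12\varepsilon')^{-(1-o(1))d/4}.$$
Finally, $\log(1/\varepsilon')=(1+o(1))\log\min\{1/\varepsilon,d\}$, and $L+1\le d+L\le d(L+1)$. ∎

### Section 5 (Consequences and Further Analyses)

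**Proof of Corollary 11.** Take an adaptive strategy with error $r$, and record its queries when every answer is $0$. The set $S_0=\{x:|\langle v_t,x\rangle|\le1\text{ for all }t\}$ is symmetric and has radius at most $r$. So it lies in the ball of radius $r$ about the origin.

Now ask these queries nonadaptively. Any two consistent points differ by an element of $2S_0$, so (F1) gives error at most $J_dr$.

The asymptotic formulas follow by applying Theorems 3 and 6 at $1\pm\alpha$ times the claimed errors, for each fixed small $\alpha>0$. ∎

**Proof of Corollary 12.** Theorem 7 with $\varepsilon=d^{-1+2\alpha}$ shows that squared error $J_d^2+\varepsilon$ needs $d^{(1/4-\alpha/2+o(1))d}$ queries. This gives the first claim.

Inequality (1) with $\varepsilon=\exp(-d^\alpha)$ shows that $d^{(1/4+\alpha/2+o(1))d}$ queries achieve error $\sqrt{J_d^2+2\varepsilon}\le J_d+\varepsilon$. This gives the second. ∎
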